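\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\par\noindent(Proof)\par}
\newcommand{\QED}{\par\hfill(Q.E.D.)\par\medskip}

\title{Learning coefficients of neural networks with ReLU units\\ need not exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract} :

For neural networks with linear units, the Bayesian free energy exceeds the entropy by about $\lambda\log n$. The learning coefficient $\lambda$ is rational and does not depend on the input domain.

We show that all of this can fail for three-layered networks with ReLU hidden and output units. We fix one true function of two variables and draw the inputs uniformly from a convex domain arbitrarily $C^\infty$-close to the unit disc. By choosing the domain, we make the excess free energy equal to $\Phi(\log n)+O(\log\log n)$, where $\Phi$ is any prescribed function with slopes in a certain interval. This holds for every width at which the true function is realizable. Thus $\lambda$ can be irrational, and it can fail to exist. On convex domains with real analytic boundary, in contrast, it always exists and is rational. We also give local versions for a linear output unit and for the Softmax function.

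\section{Introduction}

The learning coefficient $\lambda$ governs Bayesian learning in singular models. With $n$ samples, the free energy exceeds the entropy by about $\lambda\log n$, and the generalization error is about $\lambda/n$. For analytic models, resolution of singularities shows that $\lambda$ exists and is rational \cite{Wa}. The ReLU function is not analytic, but learning coefficients of ReLU networks are nevertheless bounded and estimated in the literature \cite{Lau,NW,WY}.

Aoyagi \cite{Ao} proposed a way to compute them exactly. By Theorem 3 of that paper, if a network is polynomial in its input, then its error function is comparable to a sum of squares of coefficients, whatever the input domain and density are. Section 5 of \cite{Ao} applies this on each activation region of a network with ReLU units in all layers. It identifies the learning coefficient with the log canonical threshold of an ideal generated by polynomials. Such a threshold is always rational.

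We show that no reduction of this kind can hold in general, already with two inputs and one hidden layer. For each $k\ge1$ we construct a true function and an open interval of length $2k/7$. Theorem \ref{th:main} states that every function of $\log n$ whose slopes stay in a compact part of this interval is, up to $O(\log\log n)$, the excess free energy on some smooth convex domain of positive curvature. The result takes all optimal parameters into account and allows any number of redundant hidden units. In particular, the upper and lower limits of the excess free energy divided by $\log n$ can be arbitrarily far apart.

The example is optimal in two respects. By Theorem \ref{th:analytic}, nothing similar happens on a convex domain with real analytic boundary, or on an interval, at any depth.

\section{Bayesian learning theory}

Let $X\subset\R^\nu$ be a convex body, that is, a compact convex set with interior points. Let $q$ be a continuous positive probability density on $X$. For a locally Lipschitz map $h(x,w)$ with parameter $w\in\R^d$, let $p(y|x,w)$ be the normal density with mean $h(x,w)$ and identity covariance. The samples $(x_i,y_i)$ are independent with density $p(y|x,w^*)q(x)$.

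Throughout, the prior $\varphi$ is a bounded probability density with compact support $W$, and it is bounded below by a positive constant near $w^*$. A small $W$ gives the local theory at $w^*$, and a large $W$ gives the global theory. Put
\[
K(w)=\frac12\int_X\|h(x,w)-h(x,w^*)\|^2q(x)\,dx,\qquad
V(\eps)=\int_{K(w)\le\eps}\varphi(w)\,dw,
\]
\[
r_n(w)=\prod_{i=1}^n\frac{p(y_i|x_i,w)}{p(y_i|x_i,w^*)},\qquad
Z_n=\int r_n(w)\varphi(w)\,dw,\qquad D_n=-E[\log Z_n].
\]
Thus $D_n$ is the average free energy minus the entropy of the sample, and $G_n=D_{n+1}-D_n$ is the average Bayes generalization error.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Implied constants may depend on the network, $X$, $q$ and $\varphi$. For analytic models one has \cite{Wa}
\begin{equation}\label{eq:classical}
V(\eps)\asymp\eps^{\lambda}\bigl(\log(1/\eps)\bigr)^{\theta-1}\qquad(\eps\to0),
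\end{equation}
with $\lambda$ rational and $\theta$ a positive integer, and $D_n/\log n\to\lambda$. For a general model we say that \emph{the learning coefficient exists} if $D_n/\log n$ converges.

The next lemma is of a standard type (compare \cite{HO}). It needs no analyticity.

\begin{lemma}\label{le:free}
There is a constant $C_0$ such that, for large $n$,
\[
-\log V\Bigl(\frac{C_0\log n}{n}\Bigr)-2\log2\ \le\ D_n\ \le\ -\log V\Bigl(\frac1n\Bigr)+1 .
\]
\end{lemma}

\pf
For the upper bound, restrict the integral $Z_n$ to $\{K\le1/n\}$, and use Jensen's inequality and $E[-\log r_n(w)]=nK(w)$.

For the lower bound, put $\eps_n=C_0(\log n)/n$. Since $K(w)\lesssim\|w-w^*\|^2$, we have $V(\eps_n)\gtrsim n^{-d/2}$. Divide $W\cap\{K>\eps_n\}$ into $O(n^{d(d+1)})$ sets $W_a$ of diameter at most $n^{-d-1}$, and choose $w_a\in W_a$. Then
\[
Z_n\le\int_{K\le\eps_n}r_n\varphi\,dw+\sum_ar_n(w_a)+\sum_a\int_{W_a}|r_n(w)-r_n(w_a)|\varphi\,dw .
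\]
The first term has mean $V(\eps_n)$. The last sum has mean $O(n^{-d})$ by Pinsker's inequality. As $h$ is bounded on $X\times W$, there is $c>0$ such that
\[
E\sqrt{r_n(w_a)}=\Bigl(\int_X e^{-\|h(x,w_a)-h(x,w^*)\|^2/8}q(x)\,dx\Bigr)^n\le e^{-cnK(w_a)}\le n^{-cC_0}.
\]
Hence, for large $C_0$ and $n$,
\[
E\sqrt{Z_n}\le\sqrt{V(\eps_n)}+O(n^{d(d+1)-cC_0})+O(n^{-d/2})\le2\sqrt{V(\eps_n)}.
\]
Finally, $D_n\ge-2\log E\sqrt{Z_n}$ by Jensen's inequality.
\QED

Exact learning coefficients are known for reduced rank regression \cite{AW} and deep linear networks \cite{AoLin,Ao}. Kurumadani \cite{Ku} gave upper bounds for three-layered networks with analytic units. For ReLU networks, Nagayasu and Watanabe \cite{NW} bounded $D_n$ above by a multiple of $\log n$, and Wang and Yang \cite{WY} obtained corresponding risk bounds. We know of no earlier example of a ReLU network whose learning coefficient is irrational or does not exist.

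Three ideas from other work enter our construction. Bertschinger et al.\ \cite{BHJMW} force the break lines of a network by counting them, and use lines shared by several outputs to create nonlinear relations. Gegenfurtner, Grillo and Mont\'ufar \cite{GGM} study hyperplanes that can move because a later ReLU hides them. In analysis, it is known that exponents such as $\lambda$ can be unstable under perturbation \cite{Va}, and that flat terms can change the singularities of local zeta functions \cite{KN}.

\section{Convex input domains}

We first record when (\ref{eq:classical}) does hold for ReLU networks. We use the following theorem of Comte, Lion and Rolin \cite{CLR}: the volume of the fibers of a bounded, globally subanalytic family of sets is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms.

\begin{theorem}\label{th:analytic}
Let the convex body $X$ be subanalytic, for example a polytope or a body with real analytic boundary. Let $W$ be a cube on which $\varphi\asymp1$. Then every ReLU network satisfies (\ref{eq:classical}) with a rational $\lambda\ge0$ and an integer $\theta\ge1$, and $D_n/\log n\to\lambda$.
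\end{theorem}

\pf
Partition $X$ according to the activation patterns of both $w$ and $w^*$. Each part $P=P(w)$ is convex, and $L=h(\cdot,w)-h(\cdot,w^*)$ is affine on it. With constants depending only on $\nu$,
\[
\int_P\|L\|^2dx\asymp\sup_{p,p_0,\dots,p_\nu\in P}\|L(p)\|^2\,|\det(p_1-p_0,\dots,p_\nu-p_0)| ,
\]
where an empty supremum is $0$. Indeed, both sides vanish if $P$ has no interior. Otherwise, by affine invariance and John's theorem, we may assume that the closure of $P$ lies between the balls of radii $1$ and $\nu$. The claim is then the equivalence of norms on affine functions.

The right side is a globally subanalytic function of $w$. So $K\asymp K_1$ for a globally subanalytic function $K_1$. By \cite{CLR}, for small $\eps$ the volume of $W\cap\{K_1\le\eps\}$ is a polynomial in $\log\eps$ whose coefficients are convergent Puiseux series in $\eps$. This volume is positive, and its leading term gives (\ref{eq:classical}). Lemma \ref{le:free} gives the last claim.
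\QED

\begin{lemma}\label{le:cap}
Let $X\subset\R^2$ be a convex body with smooth boundary of positive curvature. Let $L$ be an affine function with $1/2\le\|\nabla L\|\le2$, whose maximum $t\le1$ on $X$ is attained at $p$. Then
\[
\int_X(L_+)^2dx\ \lesssim\ (t_+)^{7/2}\ \lesssim\ \int_{X\cap\{\|x-p\|\le1/20\}}(L_+)^2dx .
\]
\end{lemma}

\pf
Assume $t>0$. The curvature lies between two positive constants. So, for $0<r\le2$, the part of $X$ within distance $r$ of the tangent at $p$ has area $\asymp r^{3/2}$. The same holds for its intersection with the disc $\|x-p\|\le1/20$. Take $r=2t$ for the first inequality and $r=t/4$ for the second.
\QED

\section{Three-layered neural networks with ReLU hidden and output units}

We use the model of \cite[Section 5]{Ao} with one hidden layer:
\[
h(x,w)=\bigl(A^{(1)}(A^{(2)}x+B^{(2)})_++B^{(1)}\bigr)_+ .
\]
It has $H^{(3)}=2$ input units, $H^{(2)}=H\ge10$ hidden units and $H^{(1)}$ output units. We denote by $g(x,w)$ the input to a given output unit, so that this unit returns $g_+$.

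Fix an integer $k\ge1$ and put
\[
M=7k+36,\quad H^{(1)}=M+k+4,\quad N=11M+6k+34,\quad
\lambda_-=\frac N2+\frac27,\quad \lambda_+=\lambda_-+\frac{2k}7 .
\]

Let $e(\beta)=(\cos\beta,\sin\beta)$ and
\[
(\beta_1,\beta_2,\beta_3)=(\pi/6,\ 2\pi/3,\ \pi/4),\qquad v_j=e(\beta_j),\qquad \bar v_j=e(-\beta_j).
\]
The twelve points $\pm v_j,\pm\bar v_j$ are more than $1/4$ apart, and their distance from the axes is at least $1/2$. Also $v_3\cdot\bar v_3=0$. Fix a sufficiently small absolute constant $\eta>0$, and define six affine functions:
\begin{align*}
m_1&=e(4\eta)\cdot x-\cos2\eta, & m_2&=e(5\eta)\cdot x-\cos2\eta,\\
m_3&=m_1(x_2,x_1), & m_4&=m_2(x_2,x_1),\\
m_5&=\bigl((1+\eta^2)v_3+\eta\bar v_3\bigr)\cdot x-1, & m_6&=\bigl(-(1+\eta^2)v_3+\eta\bar v_3\bigr)\cdot x-1 .
\end{align*}

\begin{definition}\label{def:true}
At the true parameter $w^*$, the hidden units receive the inputs $x_1+2$, $x_2+2$, $x_1$, $x_2$, $m_1,\dots,m_6$, and $H-10$ copies of the constant $-1$. On $[-2,2]^2$, an output unit of type $j$ receives $g_j^*$, where
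\begin{align*}
g_0^*&=1+\textstyle\sum_{i=1}^6(m_i)_+,\\
g_j^*&=|x_1\cos\beta_j|+|x_2\sin\beta_j|-1=\max\{|v_j\cdot x|,|\bar v_j\cdot x|\}-1\qquad(j=1,2,3),\\
g_4^*&=-|x_2|-\eta+\Lambda\bigl((m_1)_++(m_2)_+\bigr),\\
g_5^*&=-|x_1|-\eta+\Lambda\bigl((m_3)_++(m_4)_+\bigr),\\
g_6^*&=x_1+2,\qquad g_7^*=x_2+2,\qquad g_8^*=1 .
\end{align*}
There are $k$ units of type $3$, $M-3$ units of type $8$, and one unit of each other type. The $M$ units of types $0,6,7,8$ are called positive units.
\end{definition}

The lines $m_1=0$ and $m_2=0$ cross in the open unit disc. We fix $\Lambda$ so large that each of them contains a point of the open disc where $g_4^*>0$. The true function does not depend on $H$, or on the domain defined next.

\begin{definition}\label{def:domain}
Let $f,s\ge0$ be $C^\infty$ functions on $[-1/20,1/20]$ with $f(0)=s(0)=0$ and $f(z)>0$ for $z\ne0$. Choose a $\pi$-periodic $C^\infty$ function $F$ such that $F(\beta_j)=1$ for $j=1,2,3$, and
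\[
F(2z-\beta_1)=f(z),\qquad F(2z-\beta_2)=0,\qquad F(2z-\beta_3)=-s(z)\qquad(|z|\le1/20).
\]
For small $\kappa>0$, let $X$ be the convex body whose support function $\sigma(a)=\max_{x\in X}a\cdot x$ satisfies $\sigma(e(\beta))=1+\kappa F(\beta)$.
\end{definition}

The boundary point with outer normal $e(\beta)$ is $(1+\kappa F)e(\beta)+\kappa F'e(\beta+\pi/2)$, and the radius of curvature there is $1+\kappa(F+F'')$. So $X=-X$ has smooth boundary of positive curvature, and it tends to the unit disc in $C^\infty$ as $\kappa\to0$. We take $\kappa$ so small that the following hold.

\begin{itemize}
\item[(X1)] The set $\Gamma_i=X\cap\{m_i\ge0\}$ lies within $10\eta$ of $(1,0)$ for $i=1,2$, of $(0,1)$ for $i=3,4$, of $v_3$ for $i=5$, and of $-v_3$ for $i=6$. The sets $\Gamma_1,\dots,\Gamma_4$ lie in the open first quadrant. Each line $m_i=0$ meets the interior of $X$. For $i=1,2$ it does so at a point where $g_4^*>0$, and for $i=3,4$ at a point where $g_5^*>0$.
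\item[(X2)] The caps $C_j^\pm=X\cap\{\pm v_j\cdot x\ge1\}$ have interior points and lie within $\eta$ of $\pm v_j$. All $m_i$ are negative on them, except that $m_5>0$ on $C_3^+$ and $m_6>0$ on $C_3^-$.
\item[(X3)] The boundary point with outer normal $e(\beta)$ lies within $\eta$ of $e(\beta)$.
\end{itemize}

Since $F=F'=0$ at $-\beta_j$, we have
\begin{equation}\label{eq:support}
X\cap\{g_j^*\ge0\}=C_j^+\cup C_j^-\cup\{\bar v_j,-\bar v_j\}\qquad(j=1,2,3).
\end{equation}
Let $E_j^\pm$ be the set of points of $X$ within $1/10$ of $\pm\bar v_j$. On it, all $m_i$ are negative and $(g_j^*)_+=0$.

\begin{remark}
The idea is as follows. For $j=1,2,3$, the curve $g_j^*=0$ is a rhombus. Two of its sides cut off the caps $C_j^\pm$, and the other two only touch $X$. If the hidden lines $x_1=0$ and $x_2=0$ are rotated by an angle $z$, the first two sides can be kept in place, while the other two roll along the unit circle. For $j=1$ they then enter $X$ to depth $\kappa f(z)$, which costs error. For $j=3$ they clear $X$ by $\kappa s(z)$, which gives room to one weight in each of $k$ units. Thus $V$ records the relation between $f$ and $s$, and for flat functions this relation is almost arbitrary. The other output units serve to exclude better representations.
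\end{remark}

Let $S(w)$ be the space of functions on $X$ spanned by $1$ and the outputs of the hidden units. The \emph{lines of $w$} are the distinct zero lines of hidden inputs that meet the interior of $X$.

\begin{lemma}\label{le:opt}
If $K(w_0)=0$, then $S(w_0)$ contains all affine functions and $\dim S(w_0)\ge11$. If equality holds, $w_0$ has exactly eight lines. They are the six lines $m_i=0$ and two lines through the origin, one within angle $20\eta$ of each axis.
\end{lemma}

\pf
For each output unit, $g(x,w_0)=g^*(x)$ wherever $g^*>0$, and $g(x,w_0)\le0$ elsewhere on $X$. By types $6$ and $7$, $S(w_0)$ contains the affine functions. So it has a basis consisting of $1,x_1,x_2$ and one function $|\ell|$ for each line $\ell=0$ of $w_0$. By type $0$, the six lines $m_i=0$ are among these lines.

For $j=1,2$, the unit of type $j$ has the affine pieces $\pm v_j\cdot x-1$ on $C_j^\pm$. All $m_i$ are negative on both caps. So the difference $2v_j\cdot x$ is a linear combination of the functions $\ell$ defining the remaining lines. As $v_1$ and $v_2$ are independent, there are at least two remaining lines. If there are exactly two, $\ell_1=0$ and $\ell_2=0$, then $\ell_1,\ell_2$ span the linear forms, so both lines pass through the origin.

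In this case, write the input of the unit of type $4$ as $G+\sum_ib_i(m_i)_+$, where $G$ bends only along $\ell_1=0$ and $\ell_2=0$. By (X1), $b_1=b_2=\Lambda$, and $G=-x_2-\eta$ near some point $p\in\Gamma_1$. At $p'=(1/2,-2\eta)$ all $m_i$ are negative and $g_4^*<0$, so $G(p')\le0$. But $-x_2-\eta>0$ at $p'$. Hence the segment $pp'$ meets one of the two lines. On this segment $x_1\ge1/2$ and $|x_2|\le10\eta$, so that line is within angle $20\eta$ of the $x_1$-axis. Type $5$ gives the other axis in the same way.
\QED

\section{The volume function and the free energy}

We describe eight lines close to those of Lemma \ref{le:opt} by sixteen coordinates
\[
\xi=(n_1,\dots,n_6,t_1,t_2,z,\chi).
\]
Here $n_i$ is an affine function close to $m_i$ with $\|\nabla n_i\|=\|\nabla m_i\|$, the numbers $t_1,t_2$ are close to $0$, and $|z|,|\chi|\le50\eta$. The last two lines are the zero sets of
\[
\ell_1=u_1\cdot x-t_1,\quad \ell_2=u_2\cdot x-t_2,\qquad u_1=e(z),\quad u_2=e(z+\chi+\pi/2).
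\]
Let $\tilde S(\xi)$ be the eleven-dimensional space of functions
\[
\tilde g=c+a_1|\ell_1|+a_2|\ell_2|+\sum_{i=1}^6b_i(n_i)_+,\qquad c\ \mbox{affine}.
\]
We call $(c,a,b)\in\R^{11}$ the \emph{coefficients} of $\tilde g$. They will always lie in a bounded set.

Let $R$ be the linear map with $Ru_1=u_1$ and $Ru_2=-u_2$. If $v_j=\alpha_1u_1+\alpha_2u_2$, then
\begin{equation}\label{eq:R}
\|Rv_j\|^2=1+4\alpha_1\alpha_2\sin\chi,\qquad Rv_j=e(2z-\beta_j)+O(|\chi|).
\end{equation}

Consider a function $\tilde g$ assigned to a unit of type $j\in\{1,2,3\}$. Put $J={\rm sgn}(\cos\beta_j)a_1\ell_1+a_2\ell_2$. Put $(\omega,\omega')=(b_5,b_6)$ if $j=3$, and $\omega=\omega'=0$ otherwise. By (X1) and (X2),
\begin{equation}\label{eq:pieces}
\tilde g=\begin{cases}
c+J+\omega n_5&\mbox{near }C_j^+,\\
c-J+\omega'n_6&\mbox{near }C_j^-,\\
c\pm(R\nabla J)\cdot x+O(|t_1|+|t_2|)&\mbox{on }E_j^\pm .
\end{cases}
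\end{equation}
Suppose that, for some $\rho\ge0$,
\begin{equation}\label{eq:lines}
n_i=m_i+O(\rho)\quad(1\le i\le6),\qquad t_1,t_2=O(\rho).
\end{equation}
Take the sum and the difference of the first two pieces in (\ref{eq:pieces}). These pieces equal $\pm v_j\cdot x-1+O(\rho)$ if and only if
\begin{equation}\label{eq:coef}
\omega'=\omega+O(\rho),\quad c=-1+\omega-\eta\omega\,\bar v_3\cdot x+O(\rho),\quad
\nabla J=\bigl(1-(1+\eta^2)\omega\bigr)v_j+O(\rho).
\end{equation}
Given $\xi$ and $\omega$, this fixes five coefficients up to $O(\rho)$ if $j=1,2$, and six if $j=3$. Under (\ref{eq:lines}) and (\ref{eq:coef}) we have $\tilde g=L_j^\pm+O(\rho)$ on $E_j^\pm$, where
\begin{equation}\label{eq:L}
L_j^\pm(x)=-1+\omega-\eta\omega\,\bar v_3\cdot x\pm\bigl(1-(1+\eta^2)\omega\bigr)(Rv_j)\cdot x .
\end{equation}

Write $\|\cdot\|_2$ for the norm of $L^2(X)$, and define
\[
I(\tau)=\int_{|z|\le1/20,\ f(z)\le\tau}\bigl(\tau+s(z)\bigr)^k\,dz .
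\]

\begin{lemma}\label{le:lower}
There is a constant $C$ such that $V(C\eps)\gtrsim\eps^{\lambda_-}I(\eps^{2/7})$ for small $\eps$.
\end{lemma}

\pf
Near $w^*$, the first two hidden units are active on all of $X$, and the last $H-10$ vanish on $X$. So $S(w)=\tilde S(\xi)$, and the map from $w$ to $\xi$ and the coefficients of all output units is a submersion. It suffices to estimate volume in these coordinates.

Put $\rho=\eps^{1/2}$ and $\tau=\eps^{2/7}$. Choose $\xi$ satisfying (\ref{eq:lines}), $|\chi|\le\tau$ and $f(z)\le\tau$. The last condition forces $z\to0$ as $\eps\to0$. We restrict some coefficients as follows, and let all others range over small fixed intervals about their true values.

\emph{Positive units.} Take all eleven coefficients within $\rho$ of their true values. The true values of $a_1,a_2$ are zero, so $g=g^*+O(\rho)$ on $X$.

\emph{Types $4$ and $5$.} For type $4$, take $b_1,b_2$ within $\rho$ of $\Lambda$, and take $c+a_1\ell_1+a_2\ell_2$ within $\rho$ of $-x_2-\eta$. These are five conditions. Then $g=g_4^*+O(\rho)$ on $\Gamma_1\cup\Gamma_2$. Elsewhere $g_4^*\le-\eta$, and so $g<0$. Type $5$ is symmetric.

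\emph{Types $1,2,3$.} Impose (\ref{eq:coef}). For type $3$, also impose $|\omega|\le c_0(\tau+s(z))$ with a small constant $c_0$. Then $g=g_j^*+O(\rho)$ on a fixed neighborhood of $C_j^+\cup C_j^-$. By (\ref{eq:R}) and (\ref{eq:L}),
\[
\max_XL_j^\pm=\kappa F(2z-\beta_j)+O(|\omega|+|\chi|).
\]
If $c_0$ is small, the term $-\kappa s(z)$ for $j=3$ absorbs the contribution of $c_0s(z)$. So this maximum is $\lesssim\tau$ for each $j$. By Lemma \ref{le:cap}, the squared error on $E_j^\pm$ is $O(\rho^2+\tau^{7/2})=O(\eps)$. On the rest of $X$, $g_j^*$ is bounded above by a negative constant because of (\ref{eq:support}), and so $g<0$ there.

Hence $K\lesssim\eps$ on the set just described. Its volume is at least a constant times
\[
\rho^{14}\tau\cdot\rho^{11M}\cdot(\rho^{5})^4\cdot\rho^{6k}I(\tau)=\eps^{\lambda_-}I(\eps^{2/7}).
\]
\QED

The next lemma shows that the restrictions above are also necessary, up to constants.

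\begin{lemma}\label{le:upper}
Let $K(w_0)=0$ and $\dim S(w_0)=11$. Let $\xi$ be sufficiently close to the lines of $w_0$. For each output unit, let $\tilde g\in\tilde S(\xi)$ have coefficients sufficiently close to those of $g(\cdot,w_0)$, and suppose that $\|\tilde g_+-g^*_+\|_2\lesssim\rho$, where $0\le\rho\le1$. Put $\tau=\rho^{4/7}$. Then:
\begin{itemize}
\item[(a)] (\ref{eq:lines}) holds, and $|\chi|+f(z)\lesssim\tau$.
\item[(b)] Given $\xi$, the coefficients of a unit of type $1$, $2$, $4$ or $5$ lie in a set of volume $O(\rho^5)$. Those of a unit of type $3$ lie in a set of volume $O\bigl(\rho^6(\tau+s(z))\bigr)$.
\end{itemize}
\end{lemma}

\pf
Take any fixed closed disc in $X$ on which $g^*>0$ and which meets no line of $w_0$. On this disc $\tilde g$ is positive and affine. So its affine piece differs from that of $g^*$ by $O(\rho)$. We use finitely many such discs.

For type $0$, take two discs separated only by the line $m_i=0$. Subtracting the two pieces gives $b_in_i=m_i+O(\rho)$. By the normalization of $n_i$, it follows that $n_i=m_i+O(\rho)$. For type $4$, the same argument and (X1) give $b_1,b_2=\Lambda+O(\rho)$. One affine piece then determines $c$ up to $O(\rho)$ in terms of $\xi$ and the other coefficients. This proves (b) for type $4$, and symmetrically for type $5$.

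For $j=1,2$, discs in $C_j^\pm$ give $J=v_j\cdot x+O(\rho)$. Each $J$ vanishes at the common zero of $\ell_1$ and $\ell_2$. So that point is $O(\rho)$, and $t_1,t_2=O(\rho)$. This proves (\ref{eq:lines}). Discs in the caps now give (\ref{eq:coef}) for $j=1,2,3$, which proves (b) for types $1$ and $2$.

Since $(g_j^*)_+=0$ on $E_j^\pm$, the integral of $((L_j^\pm)_+)^2$ over $E_j^\pm$ is $O(\rho^2)$. If $|\omega|\le\eta$, then $\nabla L_j^\pm$ is within an absolute multiple of $\eta$ of $\pm\bar v_j$. By (X3), the maximum of $L_j^\pm$ on $X$ is then attained within $1/20$ of $\pm\bar v_j$. So Lemma \ref{le:cap} gives
\begin{equation}\label{eq:max}
\max_XL_j^\pm\lesssim\tau\qquad\mbox{if }|\omega|\le\eta .
\end{equation}

For $j=1,2$ this says $\sigma(Rv_j)-1\lesssim\tau$. We have $F\ge0$ within $1/10$ of $-\beta_1$ and $-\beta_2$, so $\sigma(Rv_j)\ge\|Rv_j\|$. In (\ref{eq:R}), the product $\alpha_1\alpha_2$ is close to $\sqrt3/4$ for $j=1$ and to $-\sqrt3/4$ for $j=2$. The two inequalities together give $|\chi|\lesssim\tau$. Then
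\[
\kappa f(z)=\sigma(Rv_1)-1+O(|\chi|)\lesssim\tau ,
\]
which proves (a).

For type $3$, let $p$ be the boundary point of $X$ with outer normal $e(2z-\beta_3)$. Then $\pm p\in E_3^\pm$, $\bar v_3\cdot p\ge1/2$, and $(Rv_3)\cdot p=1-\kappa s(z)+O(\tau)$. By (\ref{eq:L}),
\[
L_3^\pm(\pm p)=-\eta^2\omega\mp\eta\omega\,\bar v_3\cdot p+O(\tau+s(z)).
\]
Therefore
\begin{equation}\label{eq:omega}
\max\{L_3^+(p),L_3^-(-p)\}\ \ge\ \frac\eta4|\omega|-O(\tau+s(z)).
\end{equation}
Everything so far applies to $w_0$ itself with $\rho=0$. There (a) gives $z=\chi=0$. The left side of (\ref{eq:omega}) is then at most $0$, so $\omega=0$ at $w_0$. After shrinking the neighborhood we may thus assume $|\omega|\le\eta$. Now (\ref{eq:max}) and (\ref{eq:omega}) give $|\omega|\lesssim\tau+s(z)$. With (\ref{eq:coef}), this completes (b).
\QED

\begin{theorem}\label{th:volume}
Let $w^*$ and $X$ be as in Definitions \ref{def:true} and \ref{def:domain}. Assume that
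\begin{equation}\label{eq:doubling}
I(t\tau)\lesssim t^{k+1}I(\tau)\qquad(t\ge1,\ \tau>0).
\end{equation}
Then, for every $H\ge10$ and all $q$ and $\varphi$ as in Section 2,
\[
V(\eps)\asymp\eps^{\lambda_-}I(\eps^{2/7})\qquad(\eps\to0).
\]
\end{theorem}

\pf
The lower bound follows from Lemma \ref{le:lower} and (\ref{eq:doubling}). For the upper bound, since $W$ is compact and $K$ is continuous, it suffices to bound the Lebesgue volume of $\{K\le\eps\}$ in a small neighborhood of each $w_0$ with $K(w_0)=0$.

Let $\zeta=(A^{(2)},B^{(2)})$. Let $T_\zeta:\R^{H+1}\to L^2(X)$ send the weights and bias of one output unit to its input $g$. This map is linear and depends continuously on $\zeta$. Let $\mu_1\ge\mu_2\ge\cdots$ be its singular values, with $\mu_{12}=0$ if $H=10$. By Lemma \ref{le:opt}, $\mu_{11}\gtrsim1$ near $w_0$.

Near $w_0$, a positive unit has $g>0$ on $X$, so $K\le\eps$ implies $\|g-g^*\|_2\lesssim\sqrt\eps$. For fixed $\zeta$, the weights and bias of this unit therefore lie in a set of volume
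\begin{equation}\label{eq:positive}
\lesssim\ \prod_i\min\Bigl\{1,\frac{\sqrt\eps}{\mu_i}\Bigr\}\ \lesssim\ \eps^{11/2}\,\frac{\sqrt\eps}{\sqrt\eps+\mu_{12}} .
\end{equation}
We will use the identity
\begin{equation}\label{eq:M}
M-(6k+34)-\frac47(k+2)=\frac{3k+6}7>0 .
\end{equation}

\emph{Case 1: $\dim S(w_0)\ge12$.} Then $\mu_{12}\gtrsim1$ near $w_0$, and the volume is $O(\eps^{6M})$. By (\ref{eq:doubling}) we have $I(\tau)\gtrsim\tau^{k+1}$ for $\tau\le1$. So (\ref{eq:M}) gives $\eps^{6M}\lesssim\eps^{\lambda_-}I(\eps^{2/7})$.

\emph{Case 2: $\dim S(w_0)=11$.} Choose one hidden unit for each of the eight lines of $w_0$. Near $w_0$, the lines of these units define a submersion $\zeta\mapsto\xi$. Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto $\tilde S(\xi)$, and put $\tilde g=\Pi g$ for each output unit. At $w_0$ we have $S(w_0)=\tilde S(\xi)$. So the coefficients of $\tilde g$ are close to those of $g(\cdot,w_0)$. Moreover, the linear map $\R^{H+1}\to\R^{11}$ from weights and bias to coefficients is surjective, with least singular value $\gtrsim1$.

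We claim that $K(w)\le\eps$ implies
\begin{equation}\label{eq:proj}
\|g-\tilde g\|_2\lesssim\sqrt\eps+\mu_{12}.
\end{equation}
A unit vector of $\tilde S(\xi)$ is a bounded linear combination of $1,x_1,x_2$ and the outputs of the eight chosen units. By types $6$ and $7$, it is therefore within $O(\sqrt\eps)$ of the image under $T_\zeta$ of a bounded vector. Every such image is within $O(\mu_{12})$ of the space $U$ spanned by the first eleven left singular vectors of $T_\zeta$. Thus the largest principal angle between $\tilde S(\xi)$ and $U$ is $O(\sqrt\eps+\mu_{12})$. The two spaces have the same dimension, so bounded vectors of $U$ are within $O(\sqrt\eps+\mu_{12})$ of $\tilde S(\xi)$. As $g$ is within $O(\mu_{12})$ of $U$, (\ref{eq:proj}) follows.

For $i\ge1$, put $\rho=2^i\sqrt\eps$ and $\tau=\rho^{4/7}$. Consider the parameters with $K\le\eps$ and $\rho/2\le\sqrt\eps+\mu_{12}<\rho$. Since $\mu_{12}=0$ at $w_0$, we may assume $\rho\le1$. By (\ref{eq:proj}), Lemma \ref{le:upper} applies to these parameters. Integrate first over the weights and biases of the output units, using (\ref{eq:positive}) and Lemma \ref{le:upper}(b). Then integrate over $\zeta$, using Lemma \ref{le:upper}(a). The volume is at most a constant times
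\[
\bigl(2^{-i}\eps^{11/2}\bigr)^M\cdot(\rho^{5})^4\cdot\rho^{6k}\cdot\rho^{14}\tau\cdot I(C\tau)
\ \lesssim\ 2^{-i(3k+6)/7}\,\eps^{\lambda_-}I(\eps^{2/7}),
\]
by (\ref{eq:doubling}) and (\ref{eq:M}). Summing over $i$ completes the proof.
\QED

Choosing $f$ and $s$ flat at the origin gives our main result.

\begin{theorem}\label{th:main}
Fix $k\ge1$ and the true network of Definition \ref{def:true}. Let $\lambda_-<\lambda'\le\lambda''<\lambda_+$, and let $\Phi$ be any function with
\[
\lambda'\le\frac{\Phi(t')-\Phi(t)}{t'-t}\le\lambda''\qquad\mbox{for all large }t<t' .
\]
Then there is a convex body $X\subset\R^2$, with $C^\infty$ boundary of positive curvature and arbitrarily $C^\infty$-close to the unit disc, with the following property. For every $H\ge10$, every continuous positive density $q$ on $X$, and every prior $\varphi$ as in Section 2,
\[
V(\eps)\asymp e^{-\Phi(\log(1/\eps))},\qquad D_n=\Phi(\log n)+O(\log\log n).
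\]
\end{theorem}

\pf
Convolution with a smooth bump function changes $\Phi$ by $O(1)$. So we may assume that, for large $t$, $\Phi$ is smooth, $\lambda'\le\Phi'\le\lambda''$, and each derivative of $\Phi$ is bounded. For large $T$ define $\psi$ by
\[
k\psi(T)=\Phi(7T/2)-\tfrac72\lambda_-T-2\log T ,
\]
and extend it smoothly to $T\ge20$. Since $\lambda_+-\lambda_-=2k/7$, there is $c>0$ with $c\le\psi'(T)\le1-c$ for large $T$. Put
\[
f(z)=e^{-1/|z|},\qquad s(z)=e^{-\psi(1/|z|)},\qquad f(0)=s(0)=0 .
\]
Each derivative of $f$ and $s$ is bounded by $e^{-c/|z|}$ times a polynomial in $1/|z|$. So both functions are $C^\infty$. Let $X$ be given by Definition \ref{def:domain}. For small $\tau=e^{-T}$, the substitution $t=1/|z|$ gives
\[
I(\tau)=2\int_T^\infty\bigl(e^{-T}+e^{-\psi(t)}\bigr)^k\frac{dt}{t^2}
\asymp\frac{e^{-kT}}{T}+\frac{e^{-k\psi(T)}}{T^2}
\asymp\exp\bigl(-\Phi(7T/2)+\tfrac72\lambda_-T\bigr).
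\]
The last exponent has slope between $-k$ and $0$ as a function of $T$. Also $I(\tau)\asymp\tau^k$ when $\tau$ is bounded away from $0$. Hence (\ref{eq:doubling}) holds. Theorem \ref{th:volume} with $T=\frac27\log(1/\eps)$ gives the formula for $V$. As $\Phi$ is Lipschitz, Lemma \ref{le:free} gives the formula for $D_n$.
\QED

\begin{example}
Take $\Phi(t)=\lambda t-(\theta-1)\log t$, with any $\lambda\in(\lambda_-,\lambda_+)$ and any real $\theta$. Then (\ref{eq:classical}) holds and $D_n/\log n\to\lambda$. The prior may have arbitrarily small support, so the log canonical threshold $c_{w^*}(K)$ of \cite[Definition 1]{Ao} is also $\lambda$. For irrational $\lambda$, this is not the threshold of any ideal of analytic functions. Thus the identity for $c_{w^*}(K)$ in \cite[Section 5]{Ao} does not hold in general.
\end{example}

\begin{example}
Let $\Phi$ have slopes $\lambda'<\lambda''$ alternately, on intervals whose lengths grow fast enough. Then
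\[
\liminf_{n\to\infty}\frac{D_n}{\log n}=\lambda',\qquad\limsup_{n\to\infty}\frac{D_n}{\log n}=\lambda'' .
\]
So the learning coefficient does not exist, and the gap can be any positive number below $2k/7$. Summing $G_n=D_{n+1}-D_n$ shows that $\liminf nG_n\le\lambda'$ and $\limsup nG_n\ge\lambda''$. Hence the Bayes generalization error has no expansion $\lambda/n+o(1/n)$.
\end{example}

\section{Linear output unit and Softmax function}

The local form of Theorem \ref{th:main} holds in a small network of the usual kind, with two hidden layers and one linear output unit.

\begin{theorem}\label{th:linear}
Consider the network with layer sizes $2,10,4,1$ given by
\[
h=\sum_{j=0}^3\gamma_j(g_j)_++\gamma_4 .
\]
At the true parameter, let the first hidden layer and $g_0,\dots,g_3$ be as in Definition \ref{def:true}, and let $\gamma=(1,1,1,1,0)$. For priors supported sufficiently near this parameter, the conclusions of Theorem \ref{th:main} on $V$ and $D_n$ hold with $\lambda_-=41/2+2/7$ and $\lambda_+=41/2+4/7$.
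\end{theorem}

\pf
Near the true parameter, $g_0>0$ on $X$ and $\gamma_0,\dots,\gamma_3>0$. A change of coordinates absorbs $\gamma$ into the preceding layer, so that $h=g_0+\sum_{j=1}^3(g_j)_+$.

By (\ref{eq:support}), the three sets $X\cap\{g_j^*\ge0\}$ have disjoint closed neighborhoods $U_j$ in $X$ that meet none of the eight true lines. Near the true parameter, $(g_j)_+$ vanishes outside $U_j$. Outside $U_1\cup U_2\cup U_3$ we thus have $h=g_0$. Compare affine pieces there across each of the eight lines, as in Lemma \ref{le:upper}. For $g_0$ this shows that $b_in_i-m_i$, $a_1$, $a_2$ and $c-1$ are all $O(\sqrt K)$. So $g_0-g_0^*=O(\sqrt K)$ on all of $X$. Since the $U_j$ are disjoint,
\[
K\asymp\sum_{j=0}^3\|(g_j)_+-(g_j^*)_+\|_2^2 .
\]

The right side is the error of four output units, one of each of the types $0,1,2,3$. Near $w^*$, the proofs of Lemmas \ref{le:lower} and \ref{le:upper} use the other types only to count their own coefficients. So they apply here with $k=1$ and $\tilde g=g$. The unit of type $0$ contributes a factor $\asymp\eps^{11/2}$, and $N$ becomes $14+11+5+5+6=41$. Under (\ref{eq:doubling}) we obtain $V(\eps)\asymp\eps^{\lambda_-}I(\eps^{2/7})$. The proof of Theorem \ref{th:main} now applies unchanged.
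\QED

\begin{remark}
For priors supported sufficiently near the true parameter, Theorem \ref{th:main} also holds for the Softmax model of \cite[Section 6]{Ao}. Add one output unit with true input $-1$, so that its output vanishes near the true parameter. The map $y\mapsto{\rm Softmax}(0,y)$ is bi-Lipschitz on bounded sets, so $K$ changes only by a bounded factor.

The local statement also holds at every greater depth. Insert, after the input, layers of two units that are active on all of $X$ and compose to an invertible affine map. A change of coordinates absorbs this map into $(A^{(2)},B^{(2)})$.
\end{remark}

\section{Conclusion}

For ReLU networks, the learning coefficient is not determined by the architecture and the true function. It can depend on terms of the boundary of the input domain that vanish to infinite order. On convex domains with real analytic boundary it exists and is rational. With a $C^\infty$ boundary it can fill an interval of values or fail to exist, even with two inputs, a uniform density and any number of redundant hidden units. A general formula for ReLU networks therefore needs a hypothesis on the domain that the linear theory does not need.

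Our true function and domains are specially constructed, and we make no claim about typical ones. The global result concerns ReLU output units. For a linear output unit we proved only the local result, with two hidden layers, so the model of \cite[Theorem 6]{Ao} is not covered. Finally, because of the error term $O(\log\log n)$, the arbitrary real orders $\theta$ are established for $V$ and not for the second term of the free energy.

\end{document}
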